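# Faster than root-n estimation of marginal eigenfunctions for Gaussian processes with separated common principal components

Claude

*Autonomous unpublished manuscript*

**Summary.** Product functional principal component analysis is motivated by a common principal component assumption, which makes scores in the same row or column uncorrelated and leaves all other correlations free. We ask how much this assumption is worth for estimation. We consider $n$ fully observed Gaussian surfaces whose leading rows of score variances are separated uniformly over the time components. The minimax squared error for each leading marginal eigenfunction is then of order $1/\{n\min(n,q)\}$, where $q$ is the rank of the marginal covariance in time. For infinite rank this is $n^{-2}$, the square of the usual rate. It is attained by maximizing a concave log-determinant criterion, without assumptions on smoothness or eigenvalue decay. The minimax rate returns to $n^{-1}$ if any one of the common principal component assumption, Gaussianity and uniform separation is removed.

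*Keywords*: Common principal components; Functional data analysis; Log-determinant; Marginal kernel; Minimax rate; Product principal component analysis

## 1. Introduction

Repeated observation of a curve over time produces a surface $X(s,t)$, $s\in\mathcal S$, $t\in\mathcal T$. For a centred process of this kind, Chen *et al.* (2017) introduced marginal functional principal component analysis (FPCA), which rests on the representation

$$X(s,t)=\sum_{j}\xi_j(t)\,\psi_j(s).\tag{1}$$

The $\psi_j$ are the eigenfunctions of the marginal kernel $G_{\mathcal S}(s,u)=\int E\{X(s,t)X(u,t)\}\,dt$. Their product FPCA expands all the score functions in one basis, $\xi_j=\sum_k\chi_{jk}\phi_k$. It is motivated by the *common principal component assumption*, their expression (13):

$$\operatorname{cov}(\chi_{jk},\chi_{jk'})=0\quad(k\ne k'),\qquad \operatorname{cov}(\chi_{jk},\chi_{lk})=0\quad(j\ne l).\tag{2}$$

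They showed that bases with this property are marginal eigenbases. They estimated $\psi_j$ by an eigenfunction of the empirical marginal kernel, and proved a root-$n$ rate up to a logarithm. This estimator makes no use of assumption (2). Our question is whether using it can improve the rate.

There is a reason to hope so. Under assumption (2), each of the curves $\int X(\cdot,t)\phi_k(t)\,dt$ has the $\psi_j$ as eigenfunctions, whereas the marginal kernel is dominated by the first few of these curves. There are also two obstacles. The $\phi_k$ are unknown, and estimated weights for the time components ordinarily introduce root-$n$ errors of their own. Moreover, the curves may be strongly dependent across $k$. We show that both obstacles can be overcome for Gaussian processes with uniformly separated score variances. If there are infinitely many time components, the optimal error for $\psi_j$ is of order $n^{-1}$ rather than $n^{-1/2}$.

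Common principal components go back to Flury (1984), with a functional version in Benko *et al.* (2009). There the groups sharing the eigenfunctions are known and independent. For surfaces, attention has centred on separability (Aston *et al.*, 2017), weak separability (Lynch and Chen, 2018) and partial separability (Zapata *et al.*, 2022). Each of these makes the functions $\xi_j$ uncorrelated with one another, which assumption (2) does not.

The closest results concern separable Gaussian matrices. McCormack and Hoff (2023) studied the inefficiency of marginal estimators in that model. For $p\times q$ matrices, Franks *et al.* (2021), corollary 2.8 and section 6, determined the optimal relative spectral error for the $p\times p$ covariance factor, which is $[p/\{n\min(q,np)\}]^{1/2}$ up to logarithms. See He and Cheng (2026) for recent work on tensors. These analyses rely on the Kronecker form of the covariance, which has $O(p^2+q^2)$ parameters. Assumption (2) imposes only $O(p^2q+pq^2)$ restrictions on a covariance with of the order of $p^2q^2$ entries. Our upper bound holds in this much larger model, has no logarithmic factor and does not depend on $p$, which may be infinite.

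Section 2 describes the estimator and Section 3 states its properties. Section 4 discusses limitations, and the proofs are in Appendix A.

## 2. Log-determinant marginal functional principal component analysis

### 2.1. Modelling

The domains carry Lebesgue measure, or counting measure in the case of a grid. We regard $X$ as a Hilbert–Schmidt operator from $L^2(\mathcal T)$ to $L^2(\mathcal S)$, so that

$$G_{\mathcal S}=E(XX^*),\qquad G_{\mathcal T}=E(X^*X),\qquad \xi_l=X^*\psi_l .$$

We complete the $\psi_l$ to an orthonormal basis and write $\tau_l$ for their eigenvalues. The targets are the $J$ leading eigenfunctions, where $J<\dim L^2(\mathcal S)$. The covariance operator of $\xi_l$ is $\Theta_l$, so that $G_{\mathcal T}=\sum_l\Theta_l$. The rank of $G_{\mathcal T}$ is $q\le\infty$. Inequalities between operators refer to the positive semidefinite order.

For a unit function $g$, let $\Theta(g)$ be the covariance operator of the projected curve $X^*g$. Marginal FPCA maximizes $\operatorname{tr}\Theta(g)$. We replace the trace by $\log\det\{I+\Theta(g)/\lambda\}$, with $\lambda>0$. This gives comparable influence to all time components whose variance exceeds $\lambda$. Define

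$$W_j=(\Theta_j+\lambda I)^{-1},\qquad a_{jl}=\operatorname{tr}(W_j\Theta_l),\qquad m_j=\sum_l a_{jl}=\operatorname{tr}(W_jG_{\mathcal T}).\tag{3}$$

The quantity $m_j$ is an effective number of time components. Under assumption (2), concavity of the log-determinant gives

$$\log\det\{I+\Theta(g)/\lambda\}-\log\det(I+\Theta_1/\lambda)\le \operatorname{tr}[W_1\{\Theta(g)-\Theta_1\}]=\sum_{l>1}\langle g,\psi_l\rangle^2(a_{1l}-a_{11}).$$

The new criterion is therefore still maximized by $\psi_1$ when $a_{11}>a_{1l}$ for all $l>1$.

### 2.2. Estimating procedures

We observe independent copies $X_1,\dots,X_n$ of $X$. For Gaussian data, an unknown mean is removed by taking $n-1$ orthonormal contrasts. The procedure has tuning constants $m_0>0$ and $\nu>0$.

*Step 1*: compute the empirical version $\hat G_{\mathcal T}$ of $G_{\mathcal T}$ from the first $\lfloor n/2\rfloor$ surfaces. Choose $\lambda$ to solve

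$$\operatorname{tr}\{\hat G_{\mathcal T}(\hat G_{\mathcal T}+\lambda I)^{-1}\}=m_0,$$

and set these surfaces aside. If $\lambda$ is specified in advance, omit this step.

*Step 2*: relabel the remaining surfaces as $X_1,\dots,X_N$. On the set $\mathcal R$ of operators $\rho\ge0$ on $L^2(\mathcal S)$ with $\operatorname{tr}\rho\le1$, define

$$F(\rho)=\log\det\Big(I+\frac1{N\lambda}\sum_{i=1}^N X_i^*\rho X_i\Big).\tag{4}$$

*Step 3*: for $j=1,\dots,J$ in turn, put $\hat P_j=\sum_{h<j}\hat\psi_h\otimes\hat\psi_h$. Let $\hat\rho_j$ maximize $F(\rho)-\nu\operatorname{tr}(\hat P_j\rho)$ over $\mathcal R$, and let $\hat\psi_j$ be a leading unit eigenfunction of $\hat\rho_j$.

A maximizer exists because $\mathcal R$ is weak\* compact and the criterion is weak\* continuous on it. Our bounds hold for any measurable choice. The criterion is concave, and on a grid step 3 is a standard determinant maximization problem (Vandenberghe *et al.*, 1998). As $\lambda\to\infty$, $\lambda F(\rho)$ tends to $\operatorname{tr}(\hat G_{\mathcal S}\rho)$, which is the criterion of ordinary marginal FPCA.

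## 3. Theoretical properties

The error of a unit function $g$ is measured by

$$D(g,\psi)=(1-\langle g,\psi\rangle^2)^{1/2}=\|g\otimes g-\psi\otimes\psi\|.$$

This is within a factor $\sqrt2$ of the $L^2$ distance after the sign is chosen. We use the following assumptions.

*Assumption 1.* $X$ is a centred Gaussian element of $L^2(\mathcal S\times\mathcal T)$.

*Assumption 2.* For each $j\le J$, $\Theta_j$ has a complete orthonormal eigenbasis $\{\phi_{jk}\}$ such that, for every $k$, the variables $\langle\xi_l,\phi_{jk}\rangle$, $l\ge1$, are uncorrelated.

*Assumption 3.* For some $\delta>0$, $\Theta_j-\Theta_l\ge\delta G_{\mathcal T}$ for all $j\le J$ and $l>j$.

Assumption 2 follows from assumption (2), with $\phi_{jk}=\phi_k$. It also holds whenever the score functions $\xi_l$ are uncorrelated, even if each has its own eigenbasis. It thus covers the signal models of both simulation studies in Chen *et al.* (2017).

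Under assumption (2), assumption 3 reads

$$\operatorname{var}(\chi_{jk})-\operatorname{var}(\chi_{lk})\ge\delta\sum_h\operatorname{var}(\chi_{hk})\qquad\text{for every }k.$$

It asks for the usual relative eigengap within each time component. For a separable covariance it is just the usual eigengap condition.

These assumptions allow very strong dependence. For example, take independent standard normal $Z_k$ and a positive sequence with $\sum b_k^2<\infty$. Put $\chi_{1k}=2b_kZ_k$ and $\chi_{2k}=b_kZ_{k+1}$, with all other scores zero. Assumptions 1–3 hold with $J=1$ and $\delta=3/5$, although $\xi_2$ is a function of $\xi_1$.

Our first result concerns a fixed $\lambda$. It needs only a weighted average version of assumption 3.

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following property. Let assumptions 1 and 2 hold, and let $\lambda,\nu>0$ and $\delta\in(0,1]$ be non-random. Suppose that, for all $j\le J$,

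$$a_{jj}-\sup_{l>j}a_{jl}\ge\delta m_j,\qquad 0<m_j\le\min(\nu,\;c_0\delta^2N).\tag{5}$$

Then the root-mean-squared errors $r_j=[E\{D^2(\hat\psi_j,\psi_j)\}]^{1/2}$ from steps 2 and 3 satisfy

$$r_j\le\frac{C_0}{\delta\,(Nm_j)^{1/2}}+\frac{8\nu}{\delta m_j}\sum_{h<j}r_h,\qquad j\le J.\tag{6}$$

The effective sample size for $\psi_1$ is therefore $Nm_1$, and $m_1$ may be proportional to $N$. Step 1 makes such a choice from the data, and the resulting rate is optimal.

**Theorem 2.** Fix $J\ge1$ and $0<\delta\le2/\{(J+1)(J+2)\}$. For $1\le q\le\dim L^2(\mathcal T)$, let $\mathcal P_q$ be the class of laws that satisfy assumptions 1–3 and for which $G_{\mathcal T}$ has rank $q$. There are constants $\varepsilon_0,c,C>0$, depending only on $J$ and $\delta$, such that the following hold for all $n\ge2$ and $j\le J$.

(a) If $0<m_0\le\varepsilon_0\min(n,q)$ and $\nu=4m_0/\delta^2$, then steps 1–3 give

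$$\sup_{\mathcal P_q}E\{D^2(\hat\psi_j,\psi_j)\}\le\frac{C}{nm_0}.$$

(b) Every estimator $\tilde\psi_j$ has

$$\sup_{\mathcal P_q}E\{D^2(\tilde\psi_j,\psi_j)\}\ge\frac{c}{n\min(n,q)}.$$

This remains true when the supremum is restricted to separable covariances.

Consequently, the minimax risk is of order $1/\{n\min(n,q)\}$, both over $\mathcal P_q$ and over its subclass defined by assumption (2).

Ordinary marginal FPCA does not attain this rate when $q=\infty$. With independent Gaussian score functions, first-order perturbation (Dauxois *et al.*, 1982) shows that the coordinate of its error along $\psi_l$ has asymptotic variance $n^{-1}\operatorname{tr}(\Theta_j\Theta_l)/(\tau_j-\tau_l)^2$. This is positive in any separable model with $\tau_l>0$.

The last result shows that none of the three assumptions can simply be dropped.

**Theorem 3.** Let $J=1$, $q=\infty$ and $0<\delta\le1/4$. The minimax risk for $\psi_1$ under the loss $D^2$ is of order $n^{-1}$, and is attained by ordinary marginal FPCA, over each of the following classes:

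(a) the laws satisfying assumptions 1 and 3;

(b) the centred laws satisfying assumption (2), assumption 3 and $E\|X\|^4\le3(E\|X\|^2)^2$;

(c) the laws satisfying assumption 1, assumption (2) and $\tau_1-\tau_2\ge\delta\sum_l\tau_l$.

## 4. Discussion

For Gaussian processes with uniformly separated score variances, the common principal component assumption does more than simplify the representation. It lets each surface contribute as much information about $\psi_j$, up to a constant, as $\min(n,q)$ independent curves. Since assumption (2) is symmetric in the two arguments, the method also applies to $\phi_k$ under the corresponding separation of columns. If both separations hold and both marginal kernels have infinite rank, the leading product functions $\phi_k\psi_j$ are estimated with squared error $O(n^{-2})$.

The result has several limitations. With a fixed number of time components, the gain is at most a constant factor. Assumption 3 fails for variances such as $(j^2+k^2)^{-\alpha}$, whose rows merge as $k$ grows. If assumption 2 fails, criterion (4) need not target the marginal eigenfunctions. The tuning in theorem 2 uses $\delta$, and we have neither optimized the dependence on $\delta$ nor studied numerical performance.

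On a finite grid, independent Gaussian measurement errors of constant variance preserve assumptions 1 and 2. Theorem 1 then still applies, although the errors reduce the separation. Sparse designs remain open.

## Appendix A: Proofs

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The proof of theorem 1 compares the concave criterion with its tangent at the true eigenfunction, in the spirit of the curvature argument of Vu *et al.* (2013). The use of sign changes together with a log-determinant is familiar from the analysis of multiantenna channels (Telatar, 1999).

### A.1. Two concentration inequalities

There is an absolute constant $c_1>0$ for which the following statements hold for $0<\varepsilon\le1$.

**(I)** Let $\hat\Sigma$ be the empirical second-moment operator of $N$ independent centred Gaussian elements with covariance $\Sigma$. If $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le c_1\varepsilon^2N$, then

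$$P(\|\hat\Sigma-\Sigma\|>\varepsilon)\le3\exp(-c_1\varepsilon^2N).$$

This follows from Koltchinskii and Lounici (2017). Their bound is a constant times $\|\Sigma\|\max(u^{1/2},u)$, where $u=\max(\operatorname{tr}\Sigma/\|\Sigma\|,t)/N$. It holds with probability at least $1-e^{-t}$ for $t\ge1$.

**(II)** Let $V$ be a random element of a Hilbert space with $\|V\|\le\|U\|^2$, where $U$ is a centred Gaussian element of a Hilbert space and $E\|U\|^2=m$. The mean $\bar V$ of $N$ independent copies satisfies

$$P(\|\bar V-EV\|>\varepsilon m)\le2\exp(-c_1\varepsilon^2N).$$

Indeed, $E\|U\|^{2r}\le(2r-1)!!\,m^r$, and hence $E\|V-EV\|^r\le r!(4m)^r$. Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986) then applies.

### A.2. The gradient at the true eigenfunction

Fix $j\le J$ and write $\Theta=\Theta_j$, $W=W_j$ and $m=m_j$. With $\xi_{il}=X_i^*\psi_l$, put

$$\hat\Theta=\frac1N\sum_i\xi_{ij}\otimes\xi_{ij},\qquad \hat W=(\hat\Theta+\lambda I)^{-1},\qquad \hat M=\frac1N\sum_iX_i\hat WX_i^*.$$

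These operators are used only in the analysis. Set $\varepsilon=\delta/32$ and define

$$\mathcal E_1=\{\|W^{1/2}(\hat\Theta-\Theta)W^{1/2}\|\le\varepsilon\}.$$

On $\mathcal E_1$ we have

$$(1+\varepsilon)^{-1}W\le\hat W\le(1-\varepsilon)^{-1}W\le2W.\tag{7}$$

**Lemma 1.** Let $\beta^2=\sum_{l\ne j}\langle\psi_l,\hat M\psi_j\rangle^2$. Under assumptions 1 and 2, $E(\beta^2 1_{\mathcal E_1})\le34m/N$.

*Proof.* Write $\phi_k=\phi_{jk}$, let $\eta_k$ be the corresponding eigenvalue of $\Theta$, and put $w_k=(\eta_k+\lambda)^{-1}$ and $\hat W_{kk'}=\langle\phi_k,\hat W\phi_{k'}\rangle$. The vectors

$$y_k=N^{-1/2}(\langle\xi_{ij},\phi_k\rangle)_{i\le N}$$

are independent, with laws $\mathcal N(0,\eta_kI_N/N)$.

We first study the off-diagonal entries of $\hat W$. Changing the sign of a single $y_k$ preserves the joint law and the event $\mathcal E_1$. It changes the signs of exactly those off-diagonal entries that involve $k$. Hence the variables $\hat W_{kk'}1_{\mathcal E_1}$, indexed by unordered pairs $k\neq k'$, are orthogonal in $L^2$.

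Let $B$ be the $2\times2$ block of $\hat W$ on the indices $k,k'$. The Schur complement formula gives

$$B^{-1}=\lambda I_2+(y_k,y_{k'})^{\rm T}Q\,(y_k,y_{k'}),\qquad Q=\lambda\Big(\lambda I_N+\sum_{h\ne k,k'}y_hy_h^{\rm T}\Big)^{-1}.$$

Here $0\le Q\le I_N$, and $Q$ is independent of $(y_k,y_{k'})$. Inverting the $2\times 2$ matrix shows that $\hat W_{kk'}=-\det(B)\,y_k^{\rm T}Qy_{k'}$. By inequality (7), $\det B\le4w_kw_{k'}$ on $\mathcal E_1$. Therefore

$$E(\hat W_{kk'}^21_{\mathcal E_1})\le16\,w_k^2w_{k'}^2\,\eta_k\eta_{k'}/N.\tag{8}$$

Next we regress the other score functions on $\xi_j$. For $\eta_k>0$, let $z_k=\eta_k^{-1/2}\langle\xi_j,\phi_k\rangle$. Sums over $k'$ below are restricted to $\eta_{k'}>0$. By Gaussianity, for $l\ne j$,

$$\xi_l=\sum_{k,k'}R^l_{kk'}z_{k'}\phi_k+\zeta_l,\qquad R^l_{kk'}=E(\langle\xi_l,\phi_k\rangle z_{k'}),$$

where the $\zeta_l$ are centred and independent of $\xi_j$. Assumption 2 gives $R^l_{kk}=0$. Moreover,

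$$\sum_{l\ne j}\sum_{k'}(R^l_{kk'})^2\le\langle\phi_k,G_{\mathcal T}\phi_k\rangle,\qquad \sum_{l\ne j}\operatorname{cov}(\zeta_l)\le G_{\mathcal T}.\tag{9}$$

We have $N^{-1}\sum_iz_{ik'}\xi_{ij}=\eta_{k'}^{-1/2}\hat\Theta\phi_{k'}$ and $\hat W\hat\Theta=I-\lambda\hat W$. It follows that

$$\langle\psi_l,\hat M\psi_j\rangle=\frac1N\sum_i\langle\xi_{il},\hat W\xi_{ij}\rangle=S_l+T_l,$$

where

$$S_l=-\lambda\sum_{k\ne k'}R^l_{kk'}\eta_{k'}^{-1/2}\hat W_{kk'},\qquad T_l=\frac1N\sum_i\langle\zeta_{il},\hat W\xi_{ij}\rangle.$$

The series for $S_l$ converges in probability. Apply orthogonality and inequality (8) to its finite partial sums, and then Fatou's lemma. Since $\lambda w_{k'}\le1$ and $w_k\eta_k\le1$, expression (9) yields

$$\sum_{l\ne j}E(S_l^21_{\mathcal E_1})\le\frac{32}{N}\sum_{l\ne j}\sum_{k,k'}(R^l_{kk'})^2\,\lambda^2w_{k'}^2\,w_k^2\eta_k\le\frac{32}N\sum_kw_k\langle\phi_k,G_{\mathcal T}\phi_k\rangle=\frac{32m}N.$$

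Conditionally on $\xi_{1j},\dots,\xi_{Nj}$, the $S_l$ and $\mathcal E_1$ are fixed and the $T_l$ are centred. On $\mathcal E_1$, the conditional variances of the $T_l$ sum to at most

$$N^{-1}\operatorname{tr}(G_{\mathcal T}\hat W\hat\Theta\hat W)\le N^{-1}\operatorname{tr}(G_{\mathcal T}\hat W)\le2m/N.$$

Adding the two contributions proves the lemma. ∎

### A.3. Proof of theorem 1

Let $\tilde M=N^{-1}\sum_iX_iWX_i^*$ and $M=E(\tilde M)$. Since $W$ is diagonal in the basis $\{\phi_{jk}\}$, assumption 2 gives

$$M=\sum_la_{jl}\,\psi_l\otimes\psi_l,\qquad\|M\|\le m.$$

Put $\mathcal E=\mathcal E_1\cap\{\|\tilde M-M\|\le\varepsilon m\}$, and take $c_0=c_1/32^2$. Apply statement (I) to $W^{1/2}\xi_j$, whose covariance has norm at most 1 and trace at most $m$. Apply statement (II) to $V=XWX^*$ and $U=XW^{1/2}$, with Hilbert–Schmidt norms. Since $m\le c_0\delta^2N$, we obtain

$$P(\mathcal E^c)\le5\exp(-c_0\delta^2N)\le C_1/(\delta^2Nm)\tag{10}$$

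for an absolute constant $C_1$.

On $\mathcal E$, inequality (7) implies that $-2\varepsilon\tilde M\le\hat M-\tilde M\le2\varepsilon\tilde M$. Hence

$$\|\hat M-M\|\le\varepsilon m+2\varepsilon(1+\varepsilon)m\le\delta m/8.\tag{11}$$

Let $\rho_j=\psi_j\otimes\psi_j$, $P_j=\sum_{h<j}\rho_h$ and $e=\|\hat P_j-P_j\|$, and set $H=\hat M-\nu\hat P_j$. The inequality $\log\det(I+A)\le\operatorname{tr}A$ gives

$$F(\rho)-F(\rho_j)\le\operatorname{tr}\{\hat M(\rho-\rho_j)\}\qquad(\rho\in\mathcal R).$$

As $\hat\rho_j$ is a maximizer, it follows that

$$0\le\operatorname{tr}\{H(\hat\rho_j-\rho_j)\}.\tag{12}$$

Suppose that $\mathcal E$ occurs and that $\nu e\le\delta m/8$. The operator $M-\nu P_j$ is diagonal, with $j$th entry $a_{jj}$. By condition (5), all its other entries are at most $a_{jj}-\delta m$, which is non-negative. For $l<j$ this uses $a_{jl}\le m\le\nu$. By inequality (11), $H$ differs from this operator by at most $\delta m/4$ in norm. Also $\|(I-\rho_j)H\psi_j\|\le\beta+\nu e$.

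Put $x=1-\langle\psi_j,\hat\rho_j\psi_j\rangle$. The block of $\hat\rho_j$ orthogonal to $\psi_j$ is positive semidefinite with trace at most $x$. Consequently $\|(I-\rho_j)\hat\rho_j\psi_j\|\le x^{1/2}$. Expanding inequality (12) in blocks gives

$$0\le-\tfrac12\delta m\,x+2(\beta+\nu e)\,x^{1/2},$$

so that $x^{1/2}\le4(\beta+\nu e)/(\delta m)$.

We now pass from $\hat\rho_j$ to $\hat\psi_j$. The largest eigenvalue $\kappa$ of $\hat\rho_j$ is at least $1-x$, and the others are at most $1-\kappa$. Hence $1-x\le1-\kappa D^2(\hat\psi_j,\psi_j)$. This gives $D^2(\hat\psi_j,\psi_j)\le2x$ when $x\le1/2$, and that bound is trivial when $x>1/2$.

We conclude that, on $\mathcal E$,

$$D(\hat\psi_j,\psi_j)\le\frac{6\beta+8\nu e}{\delta m}.$$

This also holds when $\nu e>\delta m/8$, because the right-hand side then exceeds 1. Finally, $e\le\sum_{h<j}D(\hat\psi_h,\psi_h)$. Minkowski's inequality, lemma 1 and inequality (10) give result (6). ∎

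### A.4. Proof of theorem 2

*Part (a).* Write $G=G_{\mathcal T}$ and $d(\lambda)=\operatorname{tr}\{G(G+\lambda I)^{-1}\}$. Let $\hat d$ be its empirical version in step 1, and let $\hat\lambda$ be the value selected there. Assumption 3 implies that $\delta G\le\Theta_j\le G$ for $j\le J$. Thus, for every $\lambda$,

$$d(\lambda)\le m_j\le d(\lambda)/\delta,\qquad a_{jj}-a_{jl}\ge\delta m_j\quad(l>j).\tag{13}$$

In this proof $\hat\Theta_1$ is computed from the first half of the sample. Since $\hat G_{\mathcal T}\ge\hat\Theta_1$, the rank of $\hat G_{\mathcal T}$ is almost surely at least $\min(\lfloor n/2\rfloor,q)$. Hence $\hat\lambda$ exists if $\varepsilon_0$ is small. The function $d$ decreases continuously from $q$ to 0, so for small $\varepsilon_0$ we can also define non-random values $\lambda_-<\lambda_+$ by

$$d(\lambda_+)=m_0/4,\qquad d(\lambda_-)=4m_0/\delta.$$

The map $A\mapsto\operatorname{tr}\{A(A+\lambda I)^{-1}\}$ is concave and increasing. At $\lambda=\lambda_+$, concavity and statement (II) give

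$$\hat d\le d+\lambda\operatorname{tr}\{(G+\lambda I)^{-2}(\hat G_{\mathcal T}-G)\}\le d+\operatorname{tr}\{(G+\lambda I)^{-1}\hat G_{\mathcal T}\}\le3d<m_0.$$

At $\lambda=\lambda_-$, we have $\operatorname{tr}(\Theta_1W_1)\le d\le4\varepsilon_0n/\delta$. For small $\varepsilon_0$, statements (I) and (II) with $\varepsilon=1/2$ therefore give

$$\hat d\ge\operatorname{tr}\{\hat\Theta_1(\hat\Theta_1+\lambda I)^{-1}\}\ge\tfrac23\operatorname{tr}(\hat\Theta_1W_1)\ge\tfrac13\operatorname{tr}(\Theta_1W_1)\ge\delta d/3>m_0.$$

Both displays hold outside an event of probability at most $7\exp(-c_1n/12)$. When they hold, $\lambda_-<\hat\lambda<\lambda_+$. By expression (13), at $\lambda=\hat\lambda$ we then have

$$m_0/4\le m_j\le4m_0/\delta^2=\nu.$$

If $\varepsilon_0\le c_0\delta^4/8$, condition (5) is satisfied with $N=\lceil n/2\rceil$, and $\nu/(\delta m_j)\le16\delta^{-3}$. Apply theorem 1 conditionally on the first half of the sample. Induction on $j$ bounds the conditional risk by $C/(nm_0)$. The exceptional event contributes $O(n^{-2})$, which is absorbed because $m_0\le n$.

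*Part (b).* The saturation of the rate for large $q$ was found for a Kronecker factor by Franks *et al.* (2021). We give a direct argument for eigenfunctions.

Let $p=J+1$ and identify a $p$-dimensional subspace of $L^2(\mathcal S)$ with $\mathbb R^p$. Let $A_0$ be diagonal, with entries

$$\pi_l=\frac{2(p+1-l)}{p(p+1)},\qquad l\le p.$$

Let $A_\theta$ be its rotation through the angle $\theta$ in co-ordinates $j$ and $j+1$. Put $r=\min(q,np)$, and take orthonormal $h_k\in L^2(\mathcal T)$ and independent $Z_k\sim\mathcal N(0,A_\theta)$. Define $X=\sum_{k\le q}Y_k\otimes h_k$ by

$$Y_k=Z_k\quad(k\le r),\qquad Y_k=2^{-k}\Big(\sum_{k'\le r}b_{kk'}Z_{k'}+\sigma_kZ_k\Big)\quad(k>r),$$

with $|b_{kk'}|\le1$ and $0<\sigma_k\le1$. For every choice of these coefficients, $X$ is Gaussian with separable covariance $A_\theta\otimes G_{\mathcal T}$, and $G_{\mathcal T}$ has rank $q$. Its law belongs to $\mathcal P_q$ and satisfies assumption (2).

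We compare the angles 0 and $\theta=(2nr)^{-1/2}$. The first $r$ columns of the data consist of $nr$ independent Gaussian vectors. Their Kullback–Leibler divergence is

$$\frac{nr}2\,\frac{(\pi_j-\pi_{j+1})^2}{\pi_j\pi_{j+1}}\sin^2\theta\le\frac{nr\theta^2}4=\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

If $q>r$, give the vectors $b_k=(b_{kk'})_{k'\le r}$ independent uniform priors on $[-1,1]^r$. Stacking the $n$ surfaces turns the first $r=np$ columns into an almost surely invertible square matrix $\Delta$. Column $k>r$ becomes

$$2^{-k}\Delta(b_k+\sigma_k\Delta^{-1}\tilde Z_k),$$

where $\tilde Z_k$ is the stacked version of $Z_k$. Conditionally on $\Delta$ and all the $\tilde Z_k$, these columns are independent. The law of column $k$ is within $\min(1,\sigma_k\|\Delta^{-1}\tilde Z_k\|_1)$ in total variation of the law of $2^{-k}\Delta b_k$. By dominated convergence, we can choose the $\sigma_k$ so that the expectations of these bounds sum to at most $1/8$ under each angle.

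The conditional law of $(2^{-k}\Delta b_k)_{k>r}$ given $\Delta$ does not involve the angle. The two mixture laws of the full data are therefore within $1/4+2/8=1/2$ in total variation. The two values of $\psi_j$ are at distance $\sin\theta$ in the metric $D$. Le Cam's two-point argument bounds the maximal risk below by $\sin^2\theta/16$. Since $r\le p\min(n,q)$, the result follows. ∎

### A.5. Proof of theorem 3

In all three classes, $\tau_1-\tau_2\ge\delta E\|X\|^2$ and $E\|X\|^4\le3(E\|X\|^2)^2$. Let $\hat G_{\mathcal S}=n^{-1}\sum_iX_iX_i^*$, with leading eigenfunction $\bar\psi_1$. Weyl's inequality gives $\|(G_{\mathcal S}-\tau_1I)\bar\psi_1\|\le2\|\hat G_{\mathcal S}-G_{\mathcal S}\|$, and hence

$$D(\bar\psi_1,\psi_1)\le2\|\hat G_{\mathcal S}-G_{\mathcal S}\|/(\tau_1-\tau_2).$$

Also $E\|\hat G_{\mathcal S}-G_{\mathcal S}\|_{\rm HS}^2\le E\|X\|^4/n$. The risk is therefore at most $12/(\delta^2n)$.

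For the lower bounds, let $A_\theta$ now be the rotation of $\operatorname{diag}(3/4,1/4)$ through the angle $\theta$. Take $X=\sum_{k\ge1}2^{-k/2}Y_k\otimes h_k$ with $Y_k\in\mathbb R^2$. In each case we compare $\theta=0$ with $\theta=1/(4\sqrt n)$.

(a) Take independent $Y_1\sim\mathcal N(0,A_\theta)$ and $Y_k\sim\mathcal N(0,A_0)$ for $k\ge2$. Then $G_{\mathcal S}=(A_\theta+A_0)/2$, so $\psi_1$ has angle $\theta/2$. Also $\Theta_1-\Theta_2=\tfrac12\cos(\theta)G_{\mathcal T}\ge G_{\mathcal T}/4$.

(b) For each surface, draw a sign that is positive with probability $(1+\theta)/2$. Given the sign, let the $Y_k$ be independent $\mathcal N(0,A_{\pm\pi/8})$. The covariance is separable, its relative eigengap is at least $2^{-3/2}$, and $\psi_1$ has angle $\tfrac12\arctan\theta$. The law of $\|X\|$ does not depend on the sign, so the fourth-moment condition holds.

(c) Take independent $Y_1\sim\mathcal N(0,A_\theta)$ and $Y_k\sim\mathcal N(0,I_2/2)$ for $k\ge2$. The scores in the rotated basis are independent, the relative eigengap is $1/4$, and $\psi_1$ has angle $\theta$.

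In each case both laws belong to the stated class. Their Kullback–Leibler divergence is at most $\theta^2$ per surface, and their eigenfunctions are at a distance of order $n^{-1/2}$. Le Cam's argument completes the proof. ∎
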